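\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{\textbf{Bayesian Level-Set Inversion for the Wave Equation on a Rectangle: An Elementary Proof of Posterior Well-Posedness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In geometric full-waveform inversion, the interface between two known materials is inferred from finitely many point values of a wavefield, observed with nondegenerate Gaussian noise. For the damped wave equation on a rectangle, with sources in $W^{1,1}(0,T;L^2)$ and a Gaussian level-set prior, Yan, Pei, Zheng and Wei proved that the posterior exists and is locally Lipschitz in the data in the Hellinger metric. We give a short, self-contained proof of their theorem. The key step is that the Fourier--Galerkin approximations of the wavefield converge uniformly in space, in time and in the medium. This one fact makes the observation map well defined, bounded and Borel measurable, and stability then follows by comparing two densities pointwise. We use no existence theorem for the wave equation, no elliptic regularity theory, no fractional Sobolev spaces and no abstract Bayesian well-posedness theorem. For the same forward and noise models, the proof allows any Borel prior on the continuous level-set functions and gives a global Hellinger Lipschitz bound.
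\end{abstract}

\section{Introduction}

Full-waveform inversion (FWI) estimates the properties of a medium by matching solutions of a wave equation to recorded signals. When the medium consists of two known materials, only the region occupied by each has to be found. A level-set parameterization describes these regions by the sign of a continuous function $\phi$. The Bayesian approach \cite{stuart} assigns a prior law to $\phi$ and conditions it on the data. The first theoretical question is whether the resulting posterior exists and is stable when the data are perturbed.

Two features make this question nontrivial. The receivers record point values, which a finite-energy wavefield in two dimensions need not possess. Moreover, thresholding $\phi$ is a discontinuous operation, so the map $G$ from $\phi$ to the observations cannot be assumed continuous. Iglesias, Lu and Stuart \cite{ils} addressed the second difficulty with a theory that requires continuity only at almost every $\phi$ under the prior. Afkham and Carpio \cite{afkham} draw on this theory for seabed reconstruction from wave data. On the forward side, Blazek, Stolk and Symes \cite{bss} study continuous dependence on rough coefficients, and Abugattas et al.\ \cite{abugattas} study finite element convergence for Bayesian scattering in layered media.

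The work closest to ours is that of Yan, Pei, Zheng and Wei \cite{ypzw}, whose main theorem \cite[Theorem~3]{ypzw} answers the question for level-set FWI on a rectangle. Theirs is the only earlier proof of this theorem that we know. It starts from the existence and time-regularity theorem of \cite{aly}. Energy estimates, a reflection, and elliptic regularity on convex domains \cite{grisvard} then give a uniform $H^2$ bound. Next, the zero set of $\phi$ is shown to be almost surely negligible, and a perturbation estimate with interpolation into $H^{1+\varepsilon}$ gives almost-sure continuity of $G$. The abstract theorem of \cite{ils} completes the argument.

It is known from the work of Latz \cite{latz}, Sprungk \cite{sprungk}, and Lanthaler, Mishra and Weber \cite{lmw} that measurability can replace continuity in the abstract theory. We adopt this viewpoint. Those results, however, take a well-defined measurable map $G$ as their input. For the present problem nearly all of the work lies in supplying that input, and this is the part that we simplify. Our contributions are the following.

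\begin{itemize}
\item We obtain everything required of the forward problem from one Galerkin sequence. Its residual is orthogonal to the trial space, and that space is invariant under the Laplacian. Pythagoras' theorem therefore takes the place of elliptic regularity, and the sequence is Cauchy in the supremum norm, uniformly in the medium (Theorem~\ref{thm:forward}).

\item We remove the almost-sure continuity argument. Each Galerkin approximation depends continuously on finitely many integrals of the medium, and these are Borel functions of $\phi$ by Fubini's theorem. Neither the zero set of $\phi$ nor the difference of two media has to be examined.

\item We recover \cite[Theorem~3]{ypzw} in full, for the same domain, sources, receivers and Gaussian noise. The prior may be any Borel probability measure on $C(\overline\Omega)$, and the Hellinger Lipschitz constant depends on neither the prior nor the data (Theorem~\ref{thm:main}).
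\end{itemize}

The individual tools are classical. Galerkin approximation by eigenfunctions, the time-differentiated energy estimate, and uniqueness by integration in time can be found in \cite[Section~7.2]{evans}. Inequality \eqref{eq:agmon} is of Agmon type \cite{agmon}. The comparison of normalized densities is the argument behind the exponential mechanism of McSherry and Talwar \cite{mt}, which was applied to posterior robustness in \cite{dimitrakakis}. We prove each of these steps in the form needed.

Section~\ref{sec:forward} constructs the wavefield. Section~\ref{sec:bayes} sets up the inverse problem and proves the main theorem, and Section~\ref{sec:conclusions} concludes.

\section{Well-posedness and uniform approximation for the wave equation}\label{sec:forward}

As in \cite[Assumption~2]{ypzw}, let $\Omega=(0,L_x)\times(0,L_y)$, $\Gamma_N=(0,L_x)\times\{0\}$ and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. With primes denoting time derivatives, the forward problem is
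\begin{equation}\label{eq:wave}
\begin{cases}
\mu u''+\sigma u'-\Delta u=S & \text{in }\Omega\times(0,T),\\
u=0 & \text{on }\Gamma_D\times(0,T),\\
\partial_{\boldsymbol n}u=0 & \text{on }\Gamma_N\times(0,T),\\
u(0)=u'(0)=0 & \text{in }\Omega.
\end{cases}
\end{equation}

\begin{assumption}\label{ass:forward}
The coefficients $\mu,\sigma\in L^\infty(\Omega)$ satisfy $0<\mu_{\min}\le\mu\le\mu_{\max}$ and $\sigma\ge0$, and the source satisfies $S\in W^{1,1}(0,T;L^2(\Omega))$.
\end{assumption}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and set
\[
V:=\{\psi\in H^1(\Omega):\psi|_{\Gamma_D}=0\},\qquad
Q:=\overline\Omega\times[0,T],\qquad
B:=\|S(0)\|+\int_0^T\|S'\|\,\dd t.
\]
The letter $C$ denotes constants that depend only on $\Omega$, $T$, $\mu_{\min}$, $\mu_{\max}$, $\|\sigma\|_{L^\infty}$ and $B$.

A \emph{mild solution} of \eqref{eq:wave} is a function $u\in C([0,T];V)\cap C^1([0,T];L^2(\Omega))$ with $u(0)=u'(0)=0$ such that
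\begin{equation}\label{eq:mild}
(\mu u'(t)+\sigma u(t),\psi)+\int_0^t(\nabla u,\nabla\psi)\,\dd\tau=\int_0^t(S,\psi)\,\dd\tau,
\qquad \psi\in V,\ t\in[0,T].
\end{equation}
This is the definition in \cite[(2.2)]{ypzw}, integrated in time.

For $w\in C^1([0,T];V)$ with $w'\in W^{1,1}(0,T;L^2(\Omega))$, put
\[
\mathcal B(w,\psi):=(\mu w''+\sigma w',\psi)+(\nabla w,\nabla\psi),\qquad
E_w:=(\mu w',w')+\|\nabla w\|^2.
\]
The energy $E_w$ is absolutely continuous, and $E_w'=2\mathcal B(w,w')-2(\sigma w',w')$ almost everywhere. Since $\sigma\ge0$,
\begin{equation}\label{eq:energy}
E_w(t)\le E_w(0)+2\int_0^t\mathcal B(w,w')\,\dd\tau.
\end{equation}

For each pair $k=(k_1,k_2)$ of positive integers, let
\[
e_k(x,y):=\frac{2}{\sqrt{L_xL_y}}\sin\frac{k_1\pi x}{L_x}\cos\frac{(k_2-\frac12)\pi y}{L_y},
\qquad
\lambda_k:=\frac{k_1^2\pi^2}{L_x^2}+\frac{(k_2-\frac12)^2\pi^2}{L_y^2}.
\]
These products of one-dimensional Fourier bases form an orthonormal basis of $L^2(\Omega)$. They satisfy $-\Delta e_k=\lambda_ke_k$ and both boundary conditions in \eqref{eq:wave}. Hence, for $m\ge1$, the space $V_m:=\operatorname{span}\{e_k:k_1,k_2\le m\}\subset V$ is invariant under $\Delta$, and integration by parts gives
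\begin{equation}\label{eq:green}
(\nabla w,\nabla\psi)=-(\Delta w,\psi),\qquad w\in V_m,\ \psi\in V.
\end{equation}

\begin{lemma}\label{lem:fourier}
Let $\psi\in V$ and $w\in V_m$, and let $R\in L^2(\Omega)$ be orthogonal to $V_m$. Then
\begin{align}
|(R,\psi)|&\le Cm^{-1}\|R\|\,\|\nabla\psi\|,\label{eq:tail}\\
\|w\|_{C(\overline\Omega)}^2&\le C\|\nabla w\|\,\|\Delta w\|.\label{eq:agmon}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:green}, the vector fields $\lambda_k^{-1/2}\nabla e_k$ are orthonormal, and Bessel's inequality for $\nabla\psi$ reads $\sum_k\lambda_k(\psi,e_k)^2\le\|\nabla\psi\|^2$. In the sum $(R,\psi)=\sum_k(R,e_k)(\psi,e_k)$, only indices with $\max\{k_1,k_2\}>m$ contribute, and these have $\lambda_k\ge m^2/C$. The Cauchy--Schwarz inequality gives \eqref{eq:tail}.

Now write $w=\sum_kw_ke_k$. Since the $e_k$ are uniformly bounded,
\[
\|w\|_{C(\overline\Omega)}^2\le C\Bigl(\sum_k|w_k|\Bigr)^2
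\le C\Bigl(\sum_k\lambda_k^{-3/2}\Bigr)\Bigl(\sum_k\lambda_k^{1/2}|w_k|\cdot\lambda_k|w_k|\Bigr).
\]
The first series converges because $\lambda_k\ge k_1k_2/C$, and the second is at most $\|\nabla w\|\,\|\Delta w\|$.
\end{proof}

The Galerkin approximation $u_m:[0,T]\to V_m$ is defined by
\begin{equation}\label{eq:galerkin}
\mathcal B(u_m,\psi)=(S,\psi)\quad\text{for all }\psi\in V_m,\qquad u_m(0)=u_m'(0)=0.
\end{equation}
Writing $u_m=\sum_ka_k(t)e_k$ turns \eqref{eq:galerkin} into the constant-coefficient linear system
\begin{equation}\label{eq:ode}
A_\mu a''+A_\sigma a'+\Lambda a=b,\qquad a(0)=a'(0)=0,
\end{equation}
where $(A_\mu)_{kl}=(\mu e_k,e_l)$, $(A_\sigma)_{kl}=(\sigma e_k,e_l)$, $\Lambda=\operatorname{diag}(\lambda_k)$ and $b_k=(S,e_k)$. The mass matrix $A_\mu$ is positive definite and $b$ is absolutely continuous. Thus \eqref{eq:ode} has a unique $C^2$ solution, and $a''$ is absolutely continuous. The coefficient $\mu$ enters only through $A_\mu$. By the variation-of-constants formula, $a(t)$ is a continuous function of this positive definite matrix.

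\begin{theorem}\label{thm:forward}
Under Assumption~\ref{ass:forward}, problem \eqref{eq:wave} has a unique mild solution $u$. This solution is continuous on $Q$, and
\begin{equation}\label{eq:uniform}
\|u\|_{C(Q)}\le C,\qquad \|u-u_m\|_{C(Q)}\le Cm^{-1/4}\quad(m\ge1).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{(i) Energy bound.}
Let $v:=u_m'$. Differentiating \eqref{eq:galerkin} gives $\mathcal B(v,\psi)=(S',\psi)$ for almost every $t$ and all $\psi\in V_m$. We have $v(0)=0$, and \eqref{eq:galerkin} at $t=0$ with $\psi=v'(0)$ gives $E_v(0)=(S(0),v'(0))$. By \eqref{eq:energy},
\[
E_v(t)\le(S(0),v'(0))+2\int_0^t(S',v')\,\dd\tau
\le 2B\mu_{\min}^{-1/2}\max_{[0,T]}E_v^{1/2}.
\]
Hence $E_v\le4B^2/\mu_{\min}$. This bounds the first two terms in
\begin{equation}\label{eq:apriori}
\|u_m''\|+\|\nabla u_m'\|+\|u_m'\|+\|\nabla u_m\|\le C\qquad\text{on }[0,T],
\end{equation}
and the other two follow by integration in time.

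\medskip
\noindent\textbf{(ii) The residual.}
Let $R_m:=S-\mu u_m''-\sigma u_m'+\Delta u_m$. By \eqref{eq:green},
\begin{equation}\label{eq:residual}
\mathcal B(u_m,\psi)=(S-R_m,\psi),\qquad\psi\in V.
\end{equation}
Thus \eqref{eq:galerkin} says that $R_m$ is orthogonal to $V_m$. Since $\Delta u_m\in V_m$ and $\|S(t)\|\le B$, Pythagoras' theorem and \eqref{eq:apriori} give
\begin{equation}\label{eq:pythagoras}
\|R_m\|^2+\|\Delta u_m\|^2=\|S-\mu u_m''-\sigma u_m'\|^2\le C\qquad\text{on }[0,T].
\end{equation}
In particular, $\|u_m\|_{C(Q)}\le C$ by \eqref{eq:agmon}.

\medskip
\noindent\textbf{(iii) Convergence.}
For $\ell>m$, let $w:=u_\ell-u_m$. The function $R_m-R_\ell$ is orthogonal to $V_m$, so \eqref{eq:tail} and \eqref{eq:apriori}--\eqref{eq:pythagoras} yield
\[
\mathcal B(w,w')=(R_m-R_\ell,w')\le Cm^{-1}\|R_m-R_\ell\|\,\|\nabla w'\|\le Cm^{-1}.
\]
As $E_w(0)=0$ and $\|\Delta w\|\le C$, inequalities \eqref{eq:energy} and \eqref{eq:agmon} give, in turn,
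\[
\max_{[0,T]}E_w\le Cm^{-1},\qquad \|w\|_{C(Q)}\le Cm^{-1/4}.
\]
Therefore $(u_m)$ is a Cauchy sequence in $C(Q)\cap C([0,T];V)\cap C^1([0,T];L^2(\Omega))$. Its limit $u$ has zero initial data and satisfies \eqref{eq:uniform}. Fix $\psi\in V$, integrate \eqref{eq:residual} over $(0,t)$, and let $m\to\infty$. Since $|(R_m,\psi)|\le Cm^{-1}\|\nabla\psi\|$, we obtain \eqref{eq:mild}.

\medskip
\noindent\textbf{(iv) Uniqueness.}
If $u$ and $\tilde u$ are mild solutions, then $W(t):=\int_0^t(u-\tilde u)\,\dd\tau$ belongs to $C^1([0,T];V)\cap C^2([0,T];L^2(\Omega))$, and $E_W(0)=0$. Subtracting the two identities \eqref{eq:mild} gives $\mathcal B(W,\psi)=0$ for all $t$ and all $\psi\in V$. Hence $E_W=0$ by \eqref{eq:energy}, and $u-\tilde u=W'=0$.
\end{proof}

\section{The Bayesian level-set problem and its well-posedness}\label{sec:bayes}

We now recall the observation model of \cite[Section~3]{ypzw} and deduce the main theorem from Theorem~\ref{thm:forward}.

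\subsection{Level-set parameterization and observations}\label{subsec:model}

Let $U:=C(\overline\Omega)$, with the supremum norm. Fix two material values $\mu_{\mathrm{in}},\mu_{\mathrm{out}}>0$ and a nonnegative damping coefficient $\sigma\in L^\infty(\Omega)$. Each $\phi\in U$ determines the medium
\[
\mu_\phi:=\mu_{\mathrm{in}}\mathbf 1_{\{\phi\ge0\}}+\mu_{\mathrm{out}}\mathbf 1_{\{\phi<0\}}.
\]
The smaller and larger of the two material values serve as $\mu_{\min}$ and $\mu_{\max}$ for every $\phi$.

Fix also finitely many sources $S^{(s)}\in W^{1,1}(0,T;L^2(\Omega))$, receivers $\bx_r\in\overline\Omega$ and times $t_n\in[0,T]$. Let $u_\phi^{(s)}\in C(Q)$ be the solution given by Theorem~\ref{thm:forward} for $\mu_\phi$ and $S^{(s)}$. The data are
\begin{equation}\label{eq:data}
d=G(\phi)+\eta,\qquad G(\phi):=\bigl(u_\phi^{(s)}(\bx_r,t_n)\bigr)_{s,r,n}\in\R^M,
\end{equation}
where $M$ is the number of triples $(s,r,n)$.

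\subsection{Existence and stability of the posterior}

\begin{assumption}\label{ass:bayes}
The law $\pi_0$ of $\phi$ is a Borel probability measure on $U$. The noise $\eta\sim\mathcal N(0,\Gamma)$ is independent of $\phi$, and $\Gamma$ is positive definite.
\end{assumption}

Write $\langle z,z'\rangle_\Gamma:=z^\top\Gamma^{-1}z'$, with associated norm $|\cdot|_\Gamma$. Define
\begin{equation}\label{eq:density}
\Phi(\phi;d):=\tfrac12|d-G(\phi)|_\Gamma^2,\qquad
Z(d):=\int_Ue^{-\Phi(\phi;d)}\,\pi_0(\dd\phi),\qquad
p_d:=\frac{e^{-\Phi(\cdot\,;d)}}{Z(d)}.
\end{equation}
The theorem below shows that the last two expressions make sense. For measures $\pi,\pi'$ with densities $p,p'$ relative to $\pi_0$, the Hellinger distance is given by
\[
d_{\mathrm{Hell}}(\pi,\pi')^2=\frac12\int_U\bigl(\sqrt p-\sqrt{p'}\bigr)^2\,\dd\pi_0.
\]

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{subsec:model}, the map $G$ is Borel measurable and $K:=\sup_{\phi\in U}|G(\phi)|_\Gamma$ is finite. Under Assumption~\ref{ass:bayes}, we have $0<Z(d)\le1$ for every $d\in\R^M$, and the measures $\pi^d\ll\pi_0$ defined by
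\[
\frac{\dd\pi^d}{\dd\pi_0}(\phi)=\frac1{Z(d)}\exp\bigl(-\Phi(\phi;d)\bigr)
\]
form a conditional distribution of $\phi$ given $d$. For all $d,d'\in\R^M$,
\begin{equation}\label{eq:hellinger}
d_{\mathrm{Hell}}(\pi^d,\pi^{d'})\le K|d-d'|_\Gamma.
\end{equation}
If $X$ is a separable Banach space, $f\in L^1_{\pi_0}(U;X)$ and $|d|_\Gamma,|d'|_\Gamma\le\rho$, then
\begin{equation}\label{eq:expectation}
\bigl\|\mathbb E^{\pi^d}f-\mathbb E^{\pi^{d'}}f\bigr\|_X
\le 2Ke^{(\rho+K)^2/2}\,\|f\|_{L^1_{\pi_0}(U;X)}\,|d-d'|_\Gamma.
\end{equation}
\end{theorem}

Taking $\pi_0$ Gaussian gives every assertion of \cite[Theorem~3]{ypzw}, since $L^2_{\pi_0}\subset L^1_{\pi_0}$ and $|\cdot|_\Gamma$ is equivalent to the Euclidean norm. Completing the Borel $\sigma$-algebra, as is done there, changes none of the integrals.

\begin{proof}
\textbf{(i) Boundedness and measurability.}
The constant in \eqref{eq:uniform} is independent of $\phi$, so $K<\infty$. The evaluation map $(\phi,\bx)\mapsto\phi(\bx)$ is continuous on the product $U\times\Omega$ of separable metric spaces. Hence the bounded function $(\phi,\bx)\mapsto\mu_\phi(\bx)$ is measurable for the product $\sigma$-algebra. By Fubini's theorem, each entry
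\begin{equation}\label{eq:mass}
(A_{\mu_\phi})_{kl}=\int_\Omega\mu_\phi e_ke_l\,\dd\bx
\end{equation}
is a Borel function of $\phi$. Define $G_m$ as in \eqref{eq:data}, with each wavefield replaced by its Galerkin approximation in $V_m$. As noted after \eqref{eq:ode}, $G_m(\phi)$ is a continuous function of $A_{\mu_\phi}$, so $G_m$ is Borel. By \eqref{eq:uniform}, $G_m\to G$ uniformly on $U$. Thus $G$ is Borel.

\medskip
\noindent\textbf{(ii) Bayes' formula.}
By (i), $\Phi$ is jointly measurable and $0\le\Phi(\phi;d)\le(|d|_\Gamma+K)^2/2$. Therefore $0<Z(d)\le1$, and $p_d$ is a probability density with
\begin{equation}\label{eq:density-bound}
0<p_d\le e^{(|d|_\Gamma+K)^2/2}.
\end{equation}
Let $\kappa:=\det(2\pi\Gamma)^{-1/2}$. For Borel sets $F\subset U$ and $H\subset\R^M$, independence and Tonelli's theorem give
\[
\mathbb P(\phi\in F,\ d\in H)
=\int_F\int_H\kappa e^{-\Phi(\phi;z)}\,\dd z\,\pi_0(\dd\phi)
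=\int_H\pi^z(F)\,\kappa Z(z)\,\dd z.
\]
The case $F=U$ shows that the data have density $\kappa Z$. The identity then says that $\pi^z$ is the conditional law of $\phi$ given $d=z$.

\medskip
\noindent\textbf{(iii) Dependence on the data.}
Put $\delta:=K|d-d'|_\Gamma$. Expanding the squares in \eqref{eq:density} gives
\[
\log p_d(\phi)-\log p_{d'}(\phi)=\langle d-d',G(\phi)\rangle_\Gamma+c,
\]
where $c$ is independent of $\phi$. The inner product lies in $[-\delta,\delta]$. So does $c$, for otherwise one probability density would exceed the other everywhere. Hence $|\log p_d-\log p_{d'}|\le2\delta$.

For $\alpha,\beta>0$, the mean value theorem gives $|\alpha-\beta|\le\max\{\alpha,\beta\}\,|\log\alpha-\log\beta|$. Applying this to the square roots of the densities and to the densities themselves, we find
\[
\bigl(\sqrt{p_d}-\sqrt{p_{d'}}\bigr)^2\le\delta^2(p_d+p_{d'}),\qquad
|p_d-p_{d'}|\le2\delta\max\{p_d,p_{d'}\}.
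\]
Integrating the first inequality against $\pi_0$ proves \eqref{eq:hellinger}. Multiplying the second by $\|f\|_X$, integrating, and using \eqref{eq:density-bound} proves \eqref{eq:expectation}.
\end{proof}

The almost-sure continuity established in \cite{ypzw} played no part in this proof. It can nevertheless be read off from the same approximation.

\begin{corollary}
In the setting of Section~\ref{subsec:model}, $G$ is continuous at every $\phi\in U$ whose zero set has Lebesgue measure zero. In particular, $G$ is $\pi_0$-almost surely continuous if $\pi_0$ is Gaussian and $\operatorname{Var}_{\pi_0}[\phi(\bx)]>0$ for almost every $\bx\in\Omega$.
\end{corollary}

\begin{proof}
If $\phi_j\to\phi$ in $U$, then $\mu_{\phi_j}\to\mu_\phi$ at every point outside the zero set of $\phi$. When that set is null, the integrals \eqref{eq:mass} converge by dominated convergence. Each $G_m$ is then continuous at $\phi$, and so is the uniform limit $G$. For the last assertion we argue as in \cite{ils,ypzw}: by Tonelli's theorem, the expected measure of the zero set is $\int_\Omega\pi_0\{\phi:\phi(\bx)=0\}\,\dd\bx=0$.
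\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have derived the well-posedness theorem of \cite{ypzw} from the energy inequality, two estimates for Fourier series and Fubini's theorem. A single Galerkin sequence constructs the wavefield, gives it point values, bounds those values and shows that they depend measurably on the level-set function. The $C([0,T];H^2)\cap C^2([0,T];L^2)$ regularity obtained in \cite{ypzw} is neither needed nor reproved here. The rectangular geometry is used for the explicit, uniformly bounded eigenfunctions behind \eqref{eq:agmon}, and other domains would require a substitute for that inequality.

\end{document}
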